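\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf A Short Proof of Asymptotic Normality for\\
Score Matching in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models whose normalizing constant cannot be computed can be fitted by score matching. The main theorem of Xu, Scealy, Wood and Zou (2022) states that the resulting estimators, for continuous and for discrete responses, are asymptotically normal when the observations are independent but not necessarily identically distributed (INID). This paper gives a short, self-contained proof. We expand the objective function about the expected linear approximation of the estimator. One inequality then gives consistency, the $\sqrt n$ rate and the limit law together, with no preliminary consistency argument and no fixed point theorem. The conditions as printed contain two slips that make them contradictory, so we prove the theorem under their intended form. For discrete responses no condition is added, and two of the four are shown to be redundant. For continuous responses we assume a weak form of a Hessian bound that the original proof also uses. Examples show that this assumption cannot be dropped and that the estimator must be read as a local minimizer.
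\end{abstract}

\section{Introduction}

A statistical model is often known only up to a normalizing constant, and then its likelihood is hard to use. Score matching (Hyv\"arinen 2005, 2007) replaces the likelihood by an objective function from which the constant cancels. Xu et al.\ (2022) developed the method for fixed design regression and introduced a version for count data. Their main result, Theorem~3, is a central limit theorem for both estimators. They decompose the population objective, differentiate the decomposition to show that the estimating equation is unbiased, and find the limits of the gradient and the Hessian. For the remaining step they refer to Fan and Li (2001). A later treatment is Xu et al.\ (2025), of which we have seen only the abstract; all our references are to the 2022 text.

There are three well-known ways to take that remaining step. The classical one has two stages. A consistent local minimizer is first trapped inside a small sphere, and the estimating equation is then expanded and solved at this minimizer (Cram\'er 1946; Fan and Li 2001, Theorems 1 and 2). The second constructs a root by the inverse function theorem or the contraction principle and then expands it (Foutz 1977; Yuan and Jennrich 1998; Kuchibhotla 2018). The third, for convex objectives, is that of Hjort and Pollard (1993). It gives consistency and normality together by means of two lemmas, one on uniform convergence of convex functions and one on nearness of their minimizers. The objective for count data is in general not convex.

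Our proof writes down the expected answer $\bt^*$, which is the true parameter plus a sample mean, and checks that the gradient of the objective at $\bt^*$ is $o_p(n^{-1/2})$. Where the Hessian is bounded below, a point with small gradient is close to the minimizer, and this finishes the proof. The gradient is estimated at one explicit point. The unknown estimator never enters a remainder term, so nothing has to be proved about it in advance.

The ingredients are known, and what we offer is their arrangement. Bounding the distance to a minimizer by the gradient is standard in convex optimization (Boyd and Vandenberghe 2004, Section 9.1.2). The closest statistical results we know are those of Hjort and Pollard (1993) and Theorem 2.2 of Kuchibhotla (2018), which uses the contraction principle to compare a root with the first Newton iterate. Van der Vaart (1998, Theorem 5.23) also compares the values of the objective at the estimator and at $\bt^*$, after first proving a rate. Our treatment of counts is an instance of the additive scoring rules of Dawid et al.\ (2012, Section 3.3 and Examples 4.1 and 4.4). We also borrow two devices from analysis: the cutoff used to prove Caccioppoli's inequality, and Landau's way of bounding an intermediate derivative by finite differences.

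The contributions of this paper are: (i) a complete proof of the theorem whose only probabilistic tools are Lyapounov's theorem and a law of large numbers; (ii) the removal of two conditions for discrete responses, and of boundary conditions for smooth positive densities on $\R^d$; and (iii) examples showing which qualifications the original statement needs.

Section~\ref{sec:model} describes the models, and Section~\ref{sec:sm} gives the objective functions, the conditions and the results. Section~\ref{sec:cmp} applies them to count regression, and Section~\ref{sec:ex} contains the counterexamples. The propositions and the theorem are proved in the Appendix, which uses no result of Xu et al.\ (2022).

\section{Regression Models Known up to Normalization}\label{sec:model}

Let $\bx_1,\bx_2,\ldots$ be fixed covariates and let $\by_1,\by_2,\ldots$ be independent responses in $\R^d$ or $\mathbb Z^d$. The model for the density or mass function of $\by_i$ is
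\[
p(\by|\bx_i,\bt)=\frac{\widetilde p(\by|\bx_i,\bt)}{Z_i(\bt)},
\qquad \bt\in\Theta\subseteq\R^k,
\]
where $\widetilde p$ is known and $Z_i$ may be intractable. The model is assumed to be correct: $\by_i$ follows $q_i=p(\cdot|\bx_i,\bt_0)$ for an interior point $\bt_0$ of $\Theta$. We write $\nabla$ for derivatives in $\by$, and $\partial$ and $\partial^2$ for the gradient and Hessian in $\bt$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\section{Score Matching and Its Asymptotic Theory}\label{sec:sm}

Both estimators minimize an average
\[
\hat d(\bt)=\frac1n\sum_{i=1}^n\rho_i(\bt),\qquad
\rho_i(\bt)=\rho(\by_i|\bx_i,\bt),
\]
in which $Z_i$ does not appear. In the next two subsections $p(\by)$ stands for $p(\by|\bx_i,\bt)$.

\subsection{The objective function for continuous INID data}

For a continuous response the loss is
\[
\rho_{\rm SM}(\by|\bx_i,\bt)=2\,{\rm div}\,\nabla\log p(\by)+\|\nabla\log p(\by)\|^2 .
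\]
Xu et al.\ (2022) take as given the identity of Hyv\"arinen (2005), which requires boundary conditions and can be written
\begin{equation}\label{eq:hyv}
\E\{\rho_i(\bt)-\rho_i(\bt_0)\}=\E\|\nabla\log p(\by_i)-\nabla\log q_i(\by_i)\|^2 .
\end{equation}
We assume either that \eqref{eq:hyv} holds, or merely that the model densities are positive and twice continuously differentiable on $\R^d$.

\subsection{The objective function for discrete INID data}

For a discrete response, set $p=0$ outside the response domain, let $\bm e_j$ be the $j$-th unit vector, and let $t(u)=1/(1+u)$ with $t(\infty)=0$. The loss is
\[
\rho_{\rm GSM}(\by|\bx_i,\bt)=\sum_{j=1}^d\left\{
t\Big(\frac{p(\by+\bm e_j)}{p(\by)}\Big)^2
+t\Big(\frac{p(\by)}{p(\by-\bm e_j)}\Big)^2
-2t\Big(\frac{p(\by+\bm e_j)}{p(\by)}\Big)\right\}.
\]
Write $\bz\sim\by$ if $\bz=\by\pm\bm e_j$ for some $j$. Completing the square in the first and third terms gives
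\begin{equation}\label{eq:brier}
\rho_{\rm GSM}(\by|\bx_i,\bt)+d=\sum_{\bz\sim\by}b(\by,\bz)^2,
\qquad b(\by,\bz)=\frac{p(\bz)}{p(\by)+p(\bz)} .
\end{equation}
This form covers univariate and multivariate responses at once. It also shows that $|\rho_{\rm GSM}|\le d$.

\subsection{Theoretical properties of the estimators}\label{sec:theory}

Put $\bg_i=\partial\rho_i(\bt_0)$, $A_i=\partial^2\rho_i(\bt_0)$ and $\bar\bg=n^{-1}\sum_i\bg_i$. With the sign convention of Xu et al.\ (2022), let
\[
\cI_n=-\frac1n\sum_{i=1}^n\E A_i,\qquad
\cJ_n=\frac1n\sum_{i=1}^n{\rm Cov}(\bg_i)-\cI_n .
\]
In the following conditions $\cB\subseteq\Theta$ is an open ball centered at $\bt_0$, and $\rho$ is either loss.

\begin{description}
\item[(C1)] For each $i$, almost surely, $\rho_i$ is defined and differentiable on $\cB$, and its first partial derivatives are bounded there by $M_1(\by_i)$, where $\E M_1(\by_i)<\infty$.
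\item[(C2)] $\cI_n\to\cI$ and $\cJ_n\to\cJ$, and $\cI$ is nonsingular.
\item[(C3)] $n^{-1-\delta/2}\sum_{i=1}^n\E\|\bg_i\|^{2+\delta}\to0$ for some $\delta>0$.
\item[(C4)] For each $i$, almost surely, $\rho_i$ has all third partial derivatives on $\cB$, and they are bounded there by $M_2(\by_i)$, where $\sup_i\E M_2(\by_i)^{2+\delta}<\infty$ for some $\delta>0$.
\item[(C5)] (Continuous responses only.) The variables $\|A_i\|$, $i\ge1$, are uniformly integrable.
\end{description}

Each of (C1)--(C4) is implied by the condition of the same name in Xu et al.\ (2022), where we read their moment bound $m_2$ in (C4), which carries no index, as common to all $i$. Two of their conditions have to be weakened if they are to hold at all. Their (C2) asks that $\cI$ and $\cI+\cJ$ be positive definite, but $\hat d$ is minimized, and it is $-\cI$ that is positive definite (Proposition~\ref{prop:lim}). Their (C3) has $n^{-1}$ in place of Lyapounov's $n^{-1-\delta/2}$, which by Jensen's inequality forces $\cI+\cJ=0$. Thus the printed theorem is vacuously true, and our task is to prove the intended one.

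Condition (C5) is weaker than the bound $\sup_i\E\|A_i\|^2<\infty$, which Xu et al.\ (2022) use in the proof of their Proposition~2 and attribute to (C4). That bound does not follow from (C1)--(C4), and Section~\ref{sec:ex2} shows that the theorem is false for continuous responses if (C5) is deleted. By \eqref{eq:second} below, (C5) is automatic whenever the $M_1(\by_i)$ are uniformly integrable, for example when they have a common distribution.

The first result says that the true parameter minimizes each expected loss.

\begin{proposition}\label{prop:mean}
Under Condition (C1), $\E\{\rho_i(\bt)-\rho_i(\bt_0)\}\ge0$ for all $\bt\in\cB$, and $\E\bg_i=\bm0$.
\end{proposition}

The second collects the probabilistic input. Write $H=-\cI$ and $V=\cI+\cJ$.

\begin{proposition}\label{prop:lim}
Under Conditions (C1)--(C5), $\sqrt n\,\bar\bg\dto N(\bm0,V)$ and $H$ is positive definite. Moreover, there are a constant $L$ and random variables $\varepsilon_n=o_p(1)$ such that, almost surely,
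\begin{equation}\label{eq:hess}
\|\partial^2\hat d(\bt)-H\|\le\varepsilon_n+L\|\bt-\bt_0\|
\qquad\text{for all }\bt\in\cB .
\end{equation}
\end{proposition}

The conditions say nothing about the model outside $\cB$. As in the theorem of Fan and Li (2001) on which the original proof rests, the conclusion therefore concerns the minimizer near $\bt_0$. Section~\ref{sec:ex1} shows that this cannot be avoided.

\begin{theorem}\label{thm:main}
Assume Conditions (C1)--(C4), and also (C5) if the response is continuous. There is a fixed closed ball $K\subset\cB$ centered at $\bt_0$ such that any measurable minimizer $\hat\bt$ of $\hat d$ over $K$ satisfies $\hat\bt=\bt_0+\cI^{-1}\bar\bg+o_p(n^{-1/2})$ and
\[
\sqrt n(\hat\bt-\bt_0)\dto N\big(\bm0,\ \cI^{-1}+\cI^{-1}\cJ\cI^{-1}\big).
\]
With probability tending to one, $\hat\bt$ is a strict local minimizer of $\hat d$ on $\Theta$ and is its only stationary point in $K$. Hence the same limit holds for every consistent sequence of global minimizers, local minimizers or stationary points. It also holds for the global minimizer whenever $\Theta$ and $\hat d$ are convex.
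\end{theorem}

Such a $\hat\bt$ exists because $\hat d$ is continuous on the compact set $K$; in case of ties one may take the lexicographically smallest minimizer.

\section{Case Study: Regression for Count Data}\label{sec:cmp}

For discrete responses, (C2) and (C4) alone imply Theorem~\ref{thm:main}. Let $C$ denote constants that do not depend on $i$. Inequality \eqref{eq:Abound} below uses only (C4) and gives $\|A_i\|\le C\{1+M_2(\by_i)\}$. Since $|\rho_i|\le d$, Taylor's formula on a fixed sphere about $\bt_0$ gives a bound of the same form for $\|\bg_i\|$, and hence by \eqref{eq:lip} for $\sup_{\cB}\|\partial\rho_i\|$. Conditions (C1) and (C3) follow.

Consider the Conway--Maxwell--Poisson model, which is the main application in Xu et al.\ (2022). Here $\widetilde p(y|\bx_i,\bt)=\exp(y\bx_i^\top\bm\beta)/(y!)^\nu$ for $y=0,1,\ldots$, and $\bt=(\bm\beta^\top,\nu)^\top$. Suppose that the covariates are bounded and $\nu_0>0$. The quantity $b(y,y+1)$ is the logistic function of $\bx_i^\top\bm\beta-\nu\log(y+1)$, so we may take $M_2(y)=C\{1+\log(y+1)\}^3$. Since $Z_i\ge1$, we have $q_i(y)\le C^y/(y!)^{\nu_0}$, and (C4) holds. Only the design condition (C2) remains to be assumed.

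\section{Counterexamples}\label{sec:ex}

The two examples below are not needed for the proof. Both have a continuous response, $d=2$, $k=1$ and $\theta_0=0$.

\subsection{Setting 1: an inconsistent global minimizer}\label{sec:ex1}

Let the $\by_i$ be Gaussian with identity covariance and mean $\bm\mu(\theta)=(\sin\theta,\sin2\theta)^\top$, where $\theta\in(-\pi,\pi)$. The model is identifiable, and (C1)--(C5) hold with $H=10$ and $V=20$. Up to a constant, $\hat d(\theta)=\|\bar\by-\bm\mu(\theta)\|^2$, where $\bar\by$ is the sample mean.

The image of $\bm\mu$ is a compact figure of eight, symmetric in both axes. For $0<|\theta|<\pi/2$ the two coordinates of $\bm\mu(\theta)$ have the same sign. With probability $1/2$ those of $\bar\by$ have opposite signs, and then a reflection of $\bm\mu(\theta)$ is strictly closer to $\bar\by$. Also $\partial\hat d(0)\ne0$ almost surely. So for every $n$, with probability at least $1/2$, all global minimizers satisfy $|\theta|\ge\pi/2$.

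\subsection{Setting 2: the wrong variance without Condition (C5)}\label{sec:ex2}

Let $\xi\sim N(0,1)$, and let $\phi_i$ be a smooth function with compact support in $(i,i+1)$ and $\E\phi_i(\xi)^2=1$. By dominated convergence, $\E\phi_l(c\xi)^2\to0$ as $c\to0$ or $c\to\infty$. We can therefore choose $0<\sigma_1<\sigma_2<\cdots$ successively so large that
\[
\sup_z|z\phi_i(z)-\phi_i'(z)|\le\sigma_i,\qquad
a_{il}:=\E\phi_l(\sigma_i\xi/\sigma_l)^2\le2^{-l-1}\quad(l\ne i).
\]
With $x_i=i$ and $\Theta=\R$, take
\[
\widetilde p(\by|x_i,\theta)=\exp\Big\{-\frac{(y_1-\theta)^2}2-\frac{y_2^2}{2\sigma_i^2}
+\theta\int_0^{y_2}\phi_i(v/\sigma_i)\,dv\Big\}.
\]
The variables $y_{i1}$ and $z_i=y_{i2}/\sigma_i$ are independent and standard normal, and
\[
\rho_i(\theta)-\rho_i(0)=\theta^2\{1+\phi_i(z_i)^2\}-2\theta(y_{i1}+\eta_i),
\qquad \eta_i=\frac{z_i\phi_i(z_i)-\phi_i'(z_i)}{\sigma_i}.
\]
Since $|\eta_i|\le\bm1(z_i>i)$, Conditions (C2)--(C4) hold with $H=V=4$ and $M_2=0$. Condition (C1) holds on $(-1,1)$ with $M_1(\by)=4+2|y_1|+2\sum_lc_l\phi_l(y_2/\sigma_l)^2$ for any $c_l\in[1,2]$, and $\E M_1(\by_i)$ is bounded in $i$. It is even constant in $i$ if $(c_l)$ is the fixed point of the contraction $c_i\mapsto2-\sum_{l\ne i}a_{il}c_l$ of $[1,2]^{\mathbb N}$.

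By the Borel--Cantelli lemma, almost surely only finitely many of the $\phi_i(z_i)$ and $\eta_i$ are nonzero. The unique minimizer of $\hat d$ therefore satisfies
\[
\sqrt n\,\hat\theta=\frac{n^{-1/2}\sum_i(y_{i1}+\eta_i)}{1+n^{-1}\sum_i\phi_i(z_i)^2}\dto N(0,1),
\]
whereas the formula in Theorem~\ref{thm:main} gives the variance $V/H^2=1/4$.

\section{Conclusion}

The central limit theorem for score matching in fixed design regression follows from one Taylor inequality, centered at the linear approximation of the estimator. The form of the loss matters in only two ways. Completing a square shows that the true parameter minimizes its expectation, and for counts its boundedness controls the Hessian. For continuous responses that control has to be assumed.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $\Delta_i(\bt)=\rho_i(\bt)-\rho_i(\bt_0)$, and $2s$ is the radius of $\cB$. We use two standard facts.

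\emph{Lyapounov's theorem} (a case of van der Vaart 1998, Proposition 2.27). If $\bg_i$ are independent centered random vectors satisfying (C3) and $n^{-1}\sum_i{\rm Cov}(\bg_i)\to V$, then $n^{-1/2}\sum_i\bg_i\dto N(\bm0,V)$.

\emph{The weak law.} If $X_i$ are independent and uniformly integrable, then $n^{-1}\sum_i(X_i-\E X_i)=o_p(1)$. Indeed, truncation at level $c$ bounds its mean absolute value by $cn^{-1/2}+2\sup_i\E\{|X_i|\bm1(|X_i|>c)\}$.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By (C1), $|\Delta_i(\bt)|\le\sqrt k\,M_1(\by_i)\|\bt-\bt_0\|$. So $\E\Delta_i$ is finite on $\cB$ and, by dominated convergence, has gradient $\E\bg_i$ at $\bt_0$. As $\Delta_i(\bt_0)=0$, it suffices to prove that $\E\Delta_i(\bt)\ge0$. Write $q=q_i$ and $p=p(\cdot|\bx_i,\bt)$.

\emph{Part I: discrete responses.} Take expectations in \eqref{eq:brier} and group the nonnegative terms by unordered pairs of neighbors $\{\by,\bz\}$ with $q(\by)+q(\bz)>0$. With $b=b(\by,\bz)=1-b(\bz,\by)$, such a pair contributes
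\[
q(\by)b^2+q(\bz)(1-b)^2 .
\]
This is smallest at $b=q(\bz)/\{q(\by)+q(\bz)\}$, which is the value of $b$ at $\bt_0$.

\emph{Part II: continuous responses.} If \eqref{eq:hyv} is assumed, there is nothing to prove. Otherwise let $\bw=\nabla\log(p/q)$. As functions of $\by$, we have $q\Delta_i=q\|\bw\|^2+2\,{\rm div}(q\bw)$. Let $\chi$ be smooth and compactly supported with $\chi(\bm0)=1$, and put $\chi_R(\by)=\chi(\by/R)$. Integration by parts gives
\[
\int\chi_R^2\,q\Delta_i
=\int q\,\big\{\|\chi_R\bw-2\nabla\chi_R\|^2-4\|\nabla\chi_R\|^2\big\}
\ge-\frac4{R^2}\sup\|\nabla\chi\|^2 .
\]
As $R\to\infty$, the left side tends to $\E\Delta_i(\bt)$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lim}]
The limit of $\sqrt n\,\bar\bg$ follows from Proposition~\ref{prop:mean} and Lyapounov's theorem. Put $L_i=k^{3/2}M_2(\by_i)$. By (C4) and the mean value theorem, applied one coordinate at a time, $\partial^2\rho_i$ is continuous on $\cB$ and
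\begin{equation}\label{eq:lip}
\|\partial^2\rho_i(\bt)-A_i\|\le L_i\|\bt-\bt_0\| .
\end{equation}
Adding the Taylor formulas for $\Delta_i(\bt_0+\bu)$ and $\Delta_i(\bt_0-\bu)$ gives, for $\|\bu\|\le s$,
\begin{equation}\label{eq:second}
\big|\Delta_i(\bt_0+\bu)+\Delta_i(\bt_0-\bu)-\bu^\top A_i\bu\big|\le L_i\|\bu\|^3 .
\end{equation}
Hence $\bu^\top(\E A_i)\bu\ge-\|\bu\|^3\,\E L_i$ by Proposition~\ref{prop:mean}. Letting $\bu\to\bm0$ along rays shows that $\E A_i$ is positive semidefinite. So is $H$, which is nonsingular and therefore positive definite.

In the discrete case $|\Delta_i|\le2d$, so \eqref{eq:second} with $\|\bu\|=s$ gives
\begin{equation}\label{eq:Abound}
\|A_i\|\le4d/s^2+sL_i .
\end{equation}
The $L_i$ are uniformly integrable by (C4), and so are the $\|A_i\|$, by \eqref{eq:Abound} or (C5). The weak law and (C2) now give
\[
\varepsilon_n:=\Big\|\frac1n\sum_{i=1}^nA_i-H\Big\|
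+2s\,\Big|\frac1n\sum_{i=1}^n(L_i-\E L_i)\Big|=o_p(1).
\]
Averaging \eqref{eq:lip} proves \eqref{eq:hess} with $L=\sup_i\E L_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda>0$ be the smallest eigenvalue of $H$, and give $K$ a radius $r\in(0,s]$ with $Lr\le\lambda/4$. Put
\[
\bt^*=\bt_0-H^{-1}\bar\bg .
\]
By Proposition~\ref{prop:lim}, $\sqrt n(\bt^*-\bt_0)$ has a centered normal limit with covariance $H^{-1}VH^{-1}=\cI^{-1}+\cI^{-1}\cJ\cI^{-1}$. We work on the event that $\bt^*\in K$ and $\varepsilon_n\le\lambda/4$, whose probability tends to one. There, by \eqref{eq:hess}, all eigenvalues of $\partial^2\hat d$ are at least $\lambda/2$ throughout $K$. Taylor's formula about $\bt^*$ gives
\[
0\ge\hat d(\hat\bt)-\hat d(\bt^*)
\ge-\|\partial\hat d(\bt^*)\|\,\|\hat\bt-\bt^*\|+\frac\lambda4\|\hat\bt-\bt^*\|^2 .
\]
Since $\partial\hat d(\bt_0)+H(\bt^*-\bt_0)=\bm0$, this inequality and \eqref{eq:hess} yield
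\begin{align*}
\frac\lambda4\|\hat\bt-\bt^*\|\le\|\partial\hat d(\bt^*)\|
&=\|\partial\hat d(\bt^*)-\partial\hat d(\bt_0)-H(\bt^*-\bt_0)\|\\
&\le\big(\varepsilon_n+L\|\bt^*-\bt_0\|\big)\|\bt^*-\bt_0\|=o_p(n^{-1/2}).
\end{align*}
This proves the expansion of $\hat\bt$ and its limit law.

In particular, with probability tending to one, $\hat\bt$ is interior to $K$ and $\hat d$ is strictly convex on $K$. Then $\hat\bt$ is the only minimizer over $K$ and the only stationary point in $K$. A consistent sequence of minimizers or stationary points is interior to $K$, and so equals $\hat\bt$, with probability tending to one. Finally, a strict local minimizer of a convex function is its unique global minimizer.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Boyd, S. and Vandenberghe, L. (2004). \emph{Convex Optimization}. Cambridge University Press.
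\item Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.
\item Dawid, A. P., Lauritzen, S., and Parry, M. (2012). Proper local scoring rules on discrete sample spaces. \emph{Annals of Statistics}, 40:593--608.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360.
\item Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. \emph{Journal of the American Statistical Association}, 72:147--148.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, posted in 2011 as arXiv:1107.3806.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709.
\item Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Computational Statistics \& Data Analysis}, 51:2499--2512.
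\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Xu, J., Scealy, J. L., Wood, A. T. A., and Zou, T. (2022). Generalized score matching for regression. arXiv:2203.09864.
\item Xu, J., Scealy, J. L., Wood, A. T. A., and Zou, T. (2025). Generalized score matching. \emph{Journal of Multivariate Analysis}, 210:105473.
\item Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis}, 65:245--260.
\end{list}

\end{document}
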